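# A Short Proof of the List Privacy Theorem for Binary-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user releases a randomized response that must equal a given function of its data with probability at least $\rho$, and wants to keep the data out of any list of $l$ guesses based on the response. Nageswaran and Narayan bounded the best attainable list privacy from above and proved that an add-noise response meets the bound when the function is binary-valued. We give a short proof of their theorem. A single exchange between the querier's two optimal lists replaces their structural lemma and case analysis. A three-point example shows that the bound need not be tight for a ternary-valued function, contrary to their conjecture.

**Index Terms.** Add-noise query response, exchange argument, list privacy, randomized response, recoverability.

## I. Introduction

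A user holds data $X$, a finite-valued random variable (rv) with a known probability mass function (pmf). A querier asks for $f(X)$ and is entitled to a response that is correct with probability at least $\rho$. Having seen the response, the querier draws up a list of $l$ candidates for $X$. The user randomizes so that even the best list misses $X$ as often as possible. For instance, $X$ could be a password, $f(X)$ a bit saying whether it meets a policy, and $l$ the number of login attempts allowed.

This problem is due to Nageswaran and Narayan [1]. They give an upper bound on list privacy for every $f$ [1, Theorem 1] and show that it is achieved for binary-valued $f$ [1, Theorem 2]. Their achievability proof, the only one we know for general $l$, starts from a set that optimizes the bound. It builds two lists from this set and verifies their optimality through four inequalities, treating separately the values of $\rho$ on either side of a threshold. The verification relies on a five-part lemma about the optimizing set and its dependence on $\rho$ [1, Lemma 3].

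Our contribution is a proof that runs in the opposite direction. We start from two optimal lists that overlap as much as possible, and one exchange shows that their success probability is at most a term in the maximum that defines the bound. Nothing needs to be known beforehand about the optimizing set, and the threshold plays no part. The converse in [1] is already short, and we repeat its argument so that the paper is self-contained.

The case $l=1$ was solved for every $f$ in [2], which also defines add-noise responses. The response used below is Warner's randomized response [3] applied to $f(X)$, and it coincides with that of [1] for $\rho$ above the threshold. Two ingredients of our argument are standard. Choosing optimal solutions of greatest overlap is familiar from correctness proofs of greedy algorithms, and comparing optimal decisions through likelihood ratios is in the spirit of Karlin and Rubin [4]. In other models, list-based secrecy is studied in [5], and privacy measured by guessing probability in [6].

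Section II sets out the model. Section III states and proves the two theorems, and Section IV discusses functions with more than two values.

## II. Preliminaries

Let $X$ take values in a set $\mathcal X$ of size $r\ge2$, with $P_X(x)>0$ for all $x$. Fix a mapping $f:\mathcal X\to\mathcal Z=\{0,\dots,k-1\}$, $2\le k\le r$, and a list size $1\le l<r$.

**Definition 1.** A *query response* is a $\mathcal Z$-valued rv $F(X)$, specified by the stochastic matrix $W(i|x)=P(F(X)=i\mid X=x)$. For $0\le\rho\le1$, it is called a *$\rho$-QR* if
$$W(f(x)|x)\ge\rho,\qquad x\in\mathcal X. \tag{1}$$
It is an *add-noise* $\rho$-QR if, in addition, $F(X)=f(X)+N \bmod k$ for an rv $N$ that is conditionally independent of $X$ given $f(X)$.

The querier knows $P_X$ and $W$, and picks a list $L_i\subseteq\mathcal X$ for each response $i$. Its success probability is
$$S_W(L_0,\dots,L_{k-1})\triangleq P\big(X\in L_{F(X)}\big)=\sum_{i\in\mathcal Z}\sum_{x\in L_i}P_X(x)W(i|x). \tag{2}$$

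**Definition 2.** The *list privacy* of a $\rho$-QR $W$ is
$$\pi^{(l)}_\rho(W)\triangleq 1-\max_{|L_0|=\dots=|L_{k-1}|=l}S_W(L_0,\dots,L_{k-1}). \tag{3}$$
Its maximum over all $\rho$-QRs is the *list $\rho$-privacy* $\pi^{(l)}(\rho)$.

*Remark*: Enlarging a list cannot decrease (2), so allowing $|L_i|\le l$ does not change (3). Also, the rows of $W$ sum to 1. Hence, if $L_i=\Lambda\cup D_i$ with $D_i$ disjoint from $\Lambda$ for each $i$, then
$$S_W(L_0,\dots,L_{k-1})=P_X(\Lambda)+\sum_{i\in\mathcal Z}\sum_{x\in D_i}P_X(x)W(i|x). \tag{4}$$

## III. List $\rho$-Privacy

The upper bound comes from a querier that always lists a fixed set $\Lambda$ and, on seeing $i$, fills the remaining places from $f^{-1}(i)$. Achievability amounts to showing that, against binary randomized response, some optimal querier behaves in this way.

For $A\subseteq\mathcal X$ and $0\le t\le|A|$, let $[A]_t$ be a set of $t$ most probable elements of $A$. For $\Lambda\subseteq\mathcal X$ with $|\Lambda|\le l$, put
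$$B_i(\Lambda)\triangleq\big[f^{-1}(i)\setminus\Lambda\big]_{\min\{l-|\Lambda|,\,|f^{-1}(i)\setminus\Lambda|\}},\qquad
\beta_\rho(\Lambda)\triangleq P_X(\Lambda)+\rho\sum_{i\in\mathcal Z}P_X\big(B_i(\Lambda)\big).$$
Thus $B_i(\Lambda)$ is a most probable subset of $f^{-1}(i)\setminus\Lambda$ with at most $l-|\Lambda|$ elements. Let $\Lambda_\rho$ denote a maximizer of $\beta_\rho$, and set
$$\pi_u^{(l)}(\rho)\triangleq1-\beta_\rho(\Lambda_\rho)=1-\max_{|\Lambda|\le l}\beta_\rho(\Lambda). \tag{5}$$

**Theorem 1** ([1, Theorem 1]). *For every $f$:*

*(i) $\pi^{(l)}(\rho)=1-P_X([\mathcal X]_l)$ for $0\le\rho\le1/k$;*

*(ii) $\pi^{(l)}(1)=1-\sum_{i\in\mathcal Z}P_X\big([f^{-1}(i)]_{\min\{l,|f^{-1}(i)|\}}\big)$;*

*(iii) $\pi^{(l)}(\rho)\le\pi_u^{(l)}(\rho)$ for $0\le\rho\le1$.*

For $k=2$, let $W_*$ be the add-noise $\rho$-QR
$$F(X)=f(X)+N \bmod 2,\qquad N\text{ independent of }X,\qquad P(N=0)=\max\{\rho,1/2\}. \tag{6}$$

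**Theorem 2** ([1, Theorem 2], with the response (6)). *Let $f:\mathcal X\to\{0,1\}$ and $0\le\rho\le1$. Then $W_*$ achieves list $\rho$-privacy, and*
$$\pi^{(l)}(\rho)=\pi_u^{(l)}(\rho)=1-\Big[P_X(\Lambda_\rho)+\rho\sum_{i\in\{0,1\}}P_X\Big(\big[f^{-1}(i)\setminus\Lambda_\rho\big]_{l-|\Lambda_\rho|}\Big)\Big], \tag{7}$$
*where $\Lambda_\rho$ is any maximizer in (5) with*
$$l-|\Lambda_\rho|\le|f^{-1}(i)\setminus\Lambda_\rho|,\qquad i=0,1. \tag{8}$$
*Such a maximizer always exists, and for $\rho<1$ every maximizer satisfies (8).*

*Remarks*:

(i) The response (6) depends on neither $P_X$ nor $l$, so it is optimal for all pmfs and list sizes at once.

(ii) The response in [1] has $P(N=0)=\max\{\rho,\rho_1\}$, where $[0,\rho_1]$ is the initial interval on which $\pi_u^{(l)}$ is constant. Theorems 1(i) and 2 give $\rho_1\ge1/2$. Theorem 2 applied at $\max\{\rho,\rho_1\}$ then shows that this response is optimal too.

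*Example*: Let $X$ be uniform on $\{0,1,2,3\}$, with $f^{-1}(0)=\{0\}$, $f^{-1}(1)=\{1,2,3\}$, $l=2$ and $\rho>1/2$. Against $W_*$, the pairs $(L_0,L_1)=(\{0,1\},\{2,3\})$ and $(\{0,1\},\{1,2\})$ are both optimal, with success probability $1/4+\rho/2$. Only the second, which has the larger overlap, is of the form described at the start of this section. At $\rho=1$, both $\{1\}$ and $\emptyset$ maximize $\beta_1$, but $\emptyset$ violates (8). So at this endpoint the maximizer must be chosen suitably for the right side of (7) to be defined.

*Proof of Theorem 1* (following [1]):

(i) The lists $L_i=[\mathcal X]_l$ succeed with probability $P_X([\mathcal X]_l)$ against every $W$. For $\rho\le1/k$, the matrix $W\equiv1/k$ is a $\rho$-QR, and for it (2) equals $\frac1k\sum_iP_X(L_i)\le P_X([\mathcal X]_l)$.

(ii) For $\rho=1$, condition (1) forces $F(X)=f(X)$. Then (2) equals $\sum_iP_X(L_i\cap f^{-1}(i))$, and each term is maximized separately.

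(iii) Take $L_i=\Lambda_\rho\cup B_i(\Lambda_\rho)$, which has at most $l$ elements. By (4) and (1), every $\rho$-QR $W$ satisfies
$$1-\pi_\rho^{(l)}(W)\ge S_W(L_0,\dots,L_{k-1})\ge\beta_\rho(\Lambda_\rho)=1-\pi_u^{(l)}(\rho). \tag{9}$$
∎

*Proof of Theorem 2*: Among the pairs $(L_0,L_1)$ of $l$-element lists that maximize $S_{W_*}$, choose one for which $\Lambda=L_0\cap L_1$ is largest. Let $D_i=L_i\setminus\Lambda$, so that $|D_0|=|D_1|=l-|\Lambda|$.

*Step 1*: We show that
$$f(x)=i\quad\text{and}\quad W_*(i|x)=\rho\qquad\text{for all }x\in D_i,\ i=0,1. \tag{10}$$
If $D_0$ and $D_1$ are empty, there is nothing to prove. Otherwise take any $x\in D_0$ and $y\in D_1$, and write $a=W_*(0|x)$ and $b=W_*(0|y)$. Replacing $x$ by $y$ in $L_0$ enlarges the intersection of the lists, so it strictly lowers (2). The same is true of replacing $y$ by $x$ in $L_1$ instead. Therefore
$$P_X(x)\,a>P_X(y)\,b\qquad\text{and}\qquad P_X(y)(1-b)>P_X(x)(1-a).$$
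Multiplying these inequalities gives $a(1-b)>b(1-a)$, that is, $a>b$. By (6), this is possible only if $f(x)=0$, $f(y)=1$ and $\rho>1/2$. This proves (10).

*Step 2*: By (10), $D_i$ is a subset of $f^{-1}(i)\setminus\Lambda$ with $l-|\Lambda|$ elements, so $P_X(D_i)\le P_X(B_i(\Lambda))$. Hence (4) and (10) give
$$1-\pi_\rho^{(l)}(W_*)=P_X(\Lambda)+\rho\big(P_X(D_0)+P_X(D_1)\big)\le\beta_\rho(\Lambda)\le1-\pi_u^{(l)}(\rho).$$
By Theorem 1(iii), equality holds throughout and $\pi_\rho^{(l)}(W_*)=\pi^{(l)}(\rho)=\pi_u^{(l)}(\rho)$. In particular, $\Lambda$ is a maximizer in (5), and the sets $D_i$ show that it satisfies (8). For any maximizer satisfying (8), formula (5) is (7).

Finally, let $\rho<1$ and let $\Lambda_\rho$ be any maximizer. Equality now holds in (9) for $W=W_*$, so the lists $\Lambda_\rho\cup B_i(\Lambda_\rho)$ are optimal against $W_*$. Every term $P_X(x)W_*(i|x)$ is positive, so an optimal list cannot have fewer than $l$ elements. Thus $|B_i(\Lambda_\rho)|=l-|\Lambda_\rho|$, which is (8). ∎

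## IV. Discussion

The proof uses the fact that, with two lists, a listed point belongs either to every list or to exactly one. With three lists, a point can belong to exactly two, and the querier can gain from this. As a result, the conjecture in [1, Section IV] that $\pi^{(l)}(\rho)=\pi_u^{(l)}(\rho)$ for every $f$ is false.

To see this, let $X$ be uniform on $\mathcal X=\mathcal Z=\{0,1,2\}$, let $f$ be the identity, and let $l=2$. For $|\Lambda|=0,1,2$, the values of $\beta_\rho(\Lambda)$ are $\rho$, $(1+2\rho)/3$ and $2/3$, respectively. Hence
$$\pi_u^{(2)}(\rho)=\min\Big\{\frac13,\ \frac{2(1-\rho)}3\Big\}.$$
Now fix any $\rho$-QR and work modulo 3. The lists $L_i=\{i,i+1\}$ fail exactly when $X=F(X)+2$, and the lists $L_i=\{i,i+2\}$ fail exactly when $X=F(X)+1$. The two failure probabilities sum to $P(F(X)\ne X)\le1-\rho$, so one of them is at most $(1-\rho)/2$. Therefore
$$\pi^{(2)}(\rho)\le\frac{1-\rho}2<\pi_u^{(2)}(\rho),\qquad\frac13<\rho<1.$$

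The bound is tight for $k=2$ by Theorem 2, and for $l=1$ by [2, Theorem 2]. It can fail in the smallest remaining case, $k=3$ and $l=2$.
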